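# A Single Spiking Winner-Take-All Module Simulates Boolean Circuits of Any Depth with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**We study the simplest spiking winner-take-all network. It consists of identical leaky integrate-and-fire neurons, and every spike instantly lowers all other potentials by the same fraction $g$ of the threshold. For $g\ge 1$ this network, started at rest, only selects its largest input. We prove that for every fixed $0<g<1$ it simulates any boolean circuit, of any depth, with polynomially many neurons and spikes. The network starts at rest and receives constant currents, which are sums of the input variables with nonnegative weights and a polynomially large bias. If the initial potentials may also be chosen, it simulates any recurrent boolean circuit for unlimited time. Both simulations tolerate adversarial input noise of inverse polynomial amplitude.**

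**A single static winner-take-all gate is known to simulate two layers of threshold gates, but it needs exponentially many inputs for some functions with small circuits of depth three. Our results remove this loss. In this idealized model, unspecific inhibition replaces all task-specific connections between neurons at polynomial cost.**

## 1 Introduction

How much computational power remains in a neural circuit whose inhibition is fixed and unspecific, so that only its excitatory input weights can be adapted? Maass (2000) showed that no function is lost. Every boolean function is computed by one $k$-winner-take-all gate applied to positive weighted sums, and one soft winner-take-all gate suffices to approximate continuous functions. His simulation has polynomial size for two-layer threshold circuits with small integer weights.

Efficiency, however, is lost beyond two layers. An output of a $k$-winner-take-all gate is an unweighted vote among comparisons of weighted sums. Such a vote needs exponentially many comparisons to compute the inner product mod 2 (Hajnal, Maass, Pudlák, Szegedy, & Turán, 1993; Goldmann, Håstad, & Razborov, 1992). Later work adds a readout to the competitive stage (Kilic, Sima, & Bruck, 2024; DiCicco, Podolskii, & Reichman, 2024), but these models are still threshold circuits of constant depth. One might conclude that deep computations need many competitive stages and specific wiring between them.

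We show that they need neither, if one uses the dynamics of the network that implements the competition. The *spiking winner-take-all module* $\mathrm{IF}^g_N$ has $N$ neurons with constant input currents $x_1,\dots,x_N$. Time is measured in membrane time constants. Between spikes the potentials obey

$$\dot v_i=-v_i+x_i+\eta_i(t).$$

When $v_i$ reaches 1, neuron $i$ fires. Then $v_i$ is set to 0, and every other potential is lowered at once by $g$. If several neurons reach 1 together, an arbitrary one fires and inhibits the others. Remark 2 shows that this convention is inessential. The *noise* $\eta_i$ is any measurable function, and it has *amplitude* $\eta$ if $|\eta_i(t)|\le\eta$ for all $i$ and $t$. The module starts *at rest* if all $v_i(0)=0$.

The module is invariant under permutations of its neurons, so its connections hold no program. Suppose that $g\ge1$, that there is no noise, and that $x_1>1$ is the unique largest current. From rest, $v_1$ then stays above all other potentials, and only neuron 1 ever fires. Thus strong inhibition computes winner-take-all, as in Jin and Seung (2002). Our results concern every weaker positive inhibition, whether $g=0.01$ or $g=0.99$.

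Pulse-coupled networks of this kind have mostly been studied for their convergence to synchrony or to periodic firing (Mirollo & Strogatz, 1990; Jin, 2002; Catsigeras & Guiraud, 2013). The known simulations of general computations by spiking neurons (Maass, 1996), symmetric networks (Šíma & Orponen, 2003), and coupled winner-take-all networks (Rutishauser & Douglas, 2009) use specifically designed connections.

Two earlier ideas are closer to ours. Neves and Timme (2012) compute $k$-winner-take-all and logical operations by switching dynamics in symmetric pulse-coupled networks. Hoppensteadt and Izhikevich (1999) proposed that frequencies can replace wires in a uniformly coupled population of oscillators. In their model, a designed time-varying signal supplies the connection matrix. We also address neurons by frequency, but our inputs are constant. To our knowledge, no polynomial simulation of arbitrary circuits by one uniformly coupled winner-take-all module was known.

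In section 2 we prove that suitable currents make the module behave exactly like a queue. In section 3 we evaluate feedforward circuits in this queue, starting from rest. In section 4 we simulate recurrent circuits, starting from preset potentials. Throughout, $0<g<1$ is fixed, $\beta:=1-g$, and implicit constants may depend on $g$.

## 2 Uniform Inhibition Implements a Queue

A *queue* has $n$ *units* and operates in *slots* $1,2,\dots$. Unit $i$ has a *period* $Q_i\in\mathbb N$ and a *priority* $\varphi_i\in[\frac1{10},\frac9{10}]$. If it is served in slot $j$, it arrives again in slot $j+Q_i$.

Each slot serves the waiting unit that arrived first. Among simultaneous arrivals, higher priority goes first. A unit can be served in the slot of its arrival, and a slot is *idle* if no unit is waiting. We use two initial conditions.

- In a *sorted start*, slots $1,\dots,n$ serve the units in order of increasing period. Units of equal period must have equal priority, so that they are interchangeable.
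- In a *preset start*, unit $i$ first arrives in a prescribed slot $j_i+Q_i\ge1$, where $j_i\le0$.

For $p\in\mathbb N$ and $T\le\infty$, the queue is *$p$-regular up to slot $T$* if the following conditions hold.

1. All periods satisfy $|Q_i-p|\le p^{19/20}$. For a sorted start, also $n\le p/2$.
2. Up to slot $T$, no unit waits more than 8 slots.
3. Up to slot $T$, the priorities of simultaneous arrivals differ by at least $p^{-1/25}$.

We represent each unit by one neuron and add $3p$ *background neurons*. Their currents are given by

$$\Delta:=\frac{3\ln p}{p},\qquad X:=1+\frac{g}{e^\Delta-1},\qquad x_i:=X+\beta\xi_i, \tag{2.1}$$

where $\xi_i:=e^{-(Q_i-\varphi_i)\Delta}$ for a unit and $\xi_i:=0$ for a background neuron.

For a sorted start, the module begins at rest. For a preset start, unit $i$ begins at potential $\beta(1+\xi_i)(1-e^{j_i\Delta})\in[0,\beta]$, and the background neurons begin at $\beta$. These preset potentials may be in error by up to $p^{-5}$.

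**Theorem 1.** *Let $p$ be sufficiently large in terms of $g$, and let the queue be $p$-regular up to slot $T$. Under any noise of amplitude $p^{-5}$, the module just described has the following properties.*

*(a) Consecutive spikes of the module are $\Delta(1+O(p^{-3}))$ apart. Two spikes of the same neuron are at least $2\ln p$ apart.*

*(b) For every $k\le T$, the $k$th spike is fired by the unit served in slot $k$, or by a background neuron if that slot is idle. For a sorted start, this holds after renaming interchangeable units.*

**Proof.** The background neurons will keep the inhibition rhythmic, so that the potential of a unit measures how long it has waited. We proceed in four steps.

*Step 1: Removing the common inhibition.* Let $U$ satisfy $\dot U=-U+X$ between spikes and drop by $g$ at every spike. Put $U(0)=0$ for a sorted start and $U(0)=\beta$ for a preset start. For $u_i:=(v_i-U)/\beta$ we have

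$$\dot u_i=-u_i+\xi_i+\eta_i/\beta. \tag{2.2}$$

A spike of neuron $i$ lowers $u_i$ by 1 and leaves every other $u_j$ unchanged.

Let $t_k$ be the time of the $k$th spike, and let $M_k:=\max_i u_i(t_k^-)$. This spike is fired by a neuron that attains the maximum, and $U(t_k^-)=1-\beta M_k$. Solving the equation for $U$ gives

$$e^{t_{k+1}-t_k}=\frac{X-1+g+\beta M_k}{X-1+\beta M_{k+1}}. \tag{2.3}$$

For a preset start we put $t_j:=j\Delta$ and $M_j:=0$ for $j\le0$. Then equation 2.3 also holds for these indices.

*Step 2: The rhythm.* Put $\varepsilon:=p^{-1/20}\ln p$. Condition 1 gives $\xi_i=p^{-3}(1+O(\varepsilon))$ for every unit. All jumps are downward, so equation 2.2 implies $u_i\le2p^{-3}$ for all neurons at all times.

We claim that $|M_k|\le2p^{-3}$, and that the largest $u_i(t_k^-)$ among background neurons has absolute value $O(p^{-5})$. Assume this for all spikes before the $k$th. Since $X-1\sim g/\Delta$, equation 2.3 shows that the intervals between these earlier spikes are $\Delta(1+O(p^{-3}))$.

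Some background neuron $i$ has fired none of the last $3p-1$ spikes. Either it has never fired, or its last spike was at least $2p\Delta$ time units ago and left $u_i\ge-2$. In both cases,

$$u_i(t_k^-)\ge-2p^{-6}-p^{-5}/\beta.$$

Every background neuron also satisfies $u_i\le p^{-5}/\beta$. This proves the claim.

After neuron $i$ fires at $t_j$, we have $u_i(t)\le2p^{-3}-e^{-(t-t_j)}$. It cannot fire again before $u_i\ge-2p^{-3}$, which takes time at least $3\ln p-\ln4\ge2\ln p$. This proves part (a).

*Step 3: The sorted start.* Until its first spike, a neuron that starts at rest has

$$u_i(t)=(\xi_i+O(p^{-5}))(1-e^{-t}).$$

If $Q_i<Q_j$, then $\xi_i-\xi_j=\Omega(\Delta p^{-3})$, which dominates the error. So the units that have not yet fired are ordered by period, and all lie above the background neurons. By part (a), no neuron fires twice during the first $n\le p/2$ spikes. These spikes therefore realize the sorted start.

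*Step 4: The remaining slots.* Suppose that module and queue agree before slot $k\le T$. Let $j$ be the last slot in which unit $i$ was served, or $j=j_i$ if there is none. Put $d_i:=j+Q_i-\varphi_i$. Unit $i$ is waiting in slot $k$ exactly if $k>d_i$, and the queue serves the waiting unit with the largest $k-d_i$.

By condition 2, $k-d_i\le9$, and hence $k-j\le2p$. Part (a) gives $t_k-t_j=(k-j)\Delta+O(p^{-3}\ln p)$. Therefore

$$\begin{aligned}u_i(t_k^-)&=\xi_i-(1+\xi_i-M_j)e^{-(t_k-t_j)}+O(p^{-5})\\&=\xi_i\left(1-e^{-\Delta(k-d_i+O(p^{-2}))}\right)+O(p^{-5}).\end{aligned}$$

After division by $p^{-3}\Delta$, the value $u_i(t_k^-)$ is

- $k-d_i+O(\varepsilon)$ for a unit with $k-d_i\ge-1$,
- at most $-1+O(\varepsilon)$ for any other unit,
- $O(\varepsilon)$ in absolute value for the highest background neuron.

Every $d_i$ has distance at least $\frac1{10}$ from the integers. By condition 3, the values $d_i$ of two waiting units differ by at least $p^{-1/25}$. Since $\varepsilon=o(p^{-1/25})$, the maximum is attained by the unit that the queue serves. If no unit is waiting, it is attained by a background neuron. ∎

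## 3 Simulating Threshold Circuits of Any Depth with a Single Module Started at Rest

We consider feedforward circuits of threshold gates with arbitrary real weights and one output. The inputs $\underline z\in[0,1]^m$ are read only by the gates of the first layer. We scale each first-layer gate $\underline w\cdot\underline z\ge\Theta$ so that $\sum_i|w_i|+|\Theta|=1$. An input has *margin* $\mu$ if $|\underline w\cdot\underline z-\Theta|\ge\mu$ for all these gates. A *nonnegative weighted sum* is a function $\alpha_0+\sum_i\alpha_iz_i$ with all $\alpha_i\ge0$.

**Theorem 2.** *Fix $0<g<1$. Let $C$ be such a circuit with $s$ gates and any depth, and let $0<\mu\le1$. There are $N,T\in\mathbb N$, $\eta>0$, and nonnegative weighted sums $x_1(\underline z),\dots,x_N(\underline z)$ with the following property. Start $\mathrm{IF}^g_N$ at rest with these currents. Then for every input $\underline z$ of margin $\mu$ and all noise of amplitude $\eta$,*

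$$C(\underline z)=1\iff\text{the $T$th spike is fired by neuron 1}.$$

*The numbers $N$, $T$, $1/\eta$, and all weights and biases are bounded by a polynomial in $s/\mu$. No neuron fires twice within one membrane time constant.*

*In particular, every threshold circuit with $s$ gates and $m$ boolean inputs is simulated on all of $\{0,1\}^m$, with bounds polynomial in $s+m$.*

**Corollary 1.** *Let $0<g<1$ be rational. Consider noise-free modules that start at rest, break ties by index, and are read out as in theorem 2. Let $N$, $T$, and the bit lengths of their rational weights and biases be polynomial in $m$. These modules compute exactly the families of boolean functions in* P/poly*, that is, those with circuits of polynomial size. Nonnegative weights and biases of $O(\log m)$ bits suffice.*

**Remark 1.** The readout need not count spikes. In the proof, $T=O(p^{6/5})$ and $t_1=\ln\frac X{X-1}+o(\Delta)$. Theorem 1(a) then determines the times of the first $T+1$ spikes up to $o(\Delta)$. Hence there is a time window of length $\Delta$, independent of input and noise, in which neuron 1 fires exactly if $C(\underline z)=1$.

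**Proof of Theorem 2.** Each gate will be a periodic unit whose accumulated delay counts its active inputs. Each wire will be a train of units that passes two gates at the one time when they nearly coincide.

*Step 1: A normal form.* A threshold gate on boolean inputs has equivalent integer weights of polynomial bit length (Muroga, 1971). It can thus be replaced by a boolean circuit of polynomial size. We do this above the first layer, and we move all negations down to the first layer by De Morgan's laws. After duplicating nodes where necessary, we obtain nodes $1,\dots,r$ in topological order, with $r$ polynomial in $s$. They are of two kinds.

- A *leaf* $a$ has two nonnegative weighted sums $S_a^+,S_a^-$ with values in $[0,1]$, which differ by at least $\mu$ on our inputs. They are the positive and negative parts of a first-layer gate, interchanged for a negated gate. We put $y_a:=1$ if $S_a^+>S_a^-$ and $y_a:=0$ otherwise, and $\theta_a:=1$.
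- Any other node $a$ has two distinct predecessors, and $y_a$ is the number of them with value 1. We put $\theta_a:=1$ for OR and $\theta_a:=2$ for AND.

In both cases node $a$ has value 1 exactly if $y_a\ge\theta_a$. We may assume that the output node $r$ is an AND.

*Step 2: Registers.* Let $P\ge\max\{r^2,(5/\mu)^5\}$ be a sufficiently large integer, and put $L:=P^4$ and $p:=P^5$. The number of primes in $[x,x+x^{2/3}]$ is asymptotic to $x^{2/3}/\ln x$ (Ingham, 1937). So we can choose primes

$$q_0<q_1<\dots<q_r\quad\text{in }[P,P+P^{2/3}],$$

and at least $2r+1$ further primes are available in $[P-3P^{2/3},P-2P^{2/3}]$.

Node $a$ is represented by one unit, its *register*, with period $q_aL-1$. All other units will have longer periods. Thus the sorted start serves register $a$ in slot $a$. Its $l$th arrival occurs in the *nominal slot* $a+l(q_aL-1)$ plus its *delay*, the total time it has waited so far.

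If $a<b$, then register $a$ at its $q_b$th arrival and register $b$ at its $q_a$th arrival have the nominal slots

$$q_aq_bL+a-q_b\qquad\text{and}\qquad q_aq_bL+b-q_a. \tag{3.1}$$

The second exceeds the first by at least 3 and by at most $r+P^{2/3}$.

*Step 3: Trains.* A *train* is a group of units with a common period and priority. We use one train for each wire, one for each leaf, and one for padding. Train $e$ receives an integer $\tau_e$, a *target slot* $h_e$, and its own prime $k_e$ from the lower interval. The padding train receives the largest of these primes.

| Train $e$ | $\tau_e$ | Target slot $h_e$ |
|---|---|---|
| wire from $a$ to $b$ | $q_aq_b$ | $\tau_eL+a-q_b+\theta_a$ |
| leaf $a$ | $q_a^2$ | $\tau_eL+a-q_a$ |
| padding | $q_0^2$ | the slot in $[\tau_eL,\tau_eL+k_e)$ congruent to $r+1$ mod $k_e$ |

The fractions $\tau_e/k_e$ are reduced and have distinct denominators. Number the trains $0,1,\dots$ in increasing order of these fractions. Then train 0 is the padding train.

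Put $\rho_0:=r+1$. Successively choose the number $n_e\in[P,2P)$ of units in train $e$ so that

$$\rho_{e+1}:=\rho_e+n_e\equiv h_{e+1}\pmod{k_{e+1}}.$$

The last train has $P$ units. Altogether there are $n=O(rP)=O(P^{3/2})$ units. Train $e$ gets the integer period

$$Q_e:=\frac{h_e-\rho_e}{k_e}=L\frac{\tau_e}{k_e}+O(P^{1/2}). \tag{3.2}$$

Distinct fractions $\tau_e/k_e$ differ by at least $P^{-2}$, so these periods increase with $e$. They exceed all register periods, because $\tau_e/k_e\ge P+2P^{2/3}$. Hence the sorted start serves train $e$ in the slots $\rho_e,\dots,\rho_e+n_e-1$. If the train is not delayed earlier, its $k_e$th passage consists of one arrival in each of the slots $h_e,\dots,h_e+n_e-1$.

All periods are $p(1+O(P^{-1/3}))=p+O(p^{14/15})$. So condition 1 holds.

*Step 4: Priorities.* For $S\in[0,1]$ define

$$\varphi(S):=\frac12+\frac1\Delta\ln\left(1+\frac{\Delta S}4\right)\in\left[\frac12,\frac34\right].$$

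This function has slope at least $\frac15$. The train of leaf $a$ has priority $\varphi(S_a^+)$, and the register of leaf $a$ has priority $\varphi(S_a^-)$. These differ by at least $\mu/5\ge p^{-1/25}$. All other registers have priority $\frac12$, and all other trains have priority $\frac1{10}$.

By equation 2.1, a unit of period $Q$ and priority $\varphi(S)$ has the current

$$X+\beta e^{-(Q-1/2)\Delta}\left(1+\frac{\Delta S}4\right).$$

Thus every current is a nonnegative weighted sum of $\underline z$.

*Step 5: There are no accidental encounters.* Assign the *position* $lq_a$ to the $l$th arrival of register $a$, and the position $l\tau_e/k_e$ to the $l$th passage of train $e$. We consider positions in $(0,2P^2)$ in increasing order and show by induction that every unit has delay at most 2.

For a train, such a position has $l<2k_e$. By equation 3.2 and the bound on the delays, every arrival is within $O(P^{3/2})$ slots of $L$ times its position. All positions are fractions with denominators at most $P$. Arrivals with different positions are therefore at least $P^2-O(P^{3/2})$ slots apart, and they do not interact.

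If $l\ne k_e$, the position of the $l$th passage of train $e$ has denominator exactly $k_e$, so nothing else has this position. The members of the train then arrive in distinct slots, and none of them waits.

An integer position below $2P^2$ is shared by two registers $a<b$ only if it equals $q_aq_b$, and then no third register is present. If there is no wire from $a$ to $b$, no train is present either. The two registers arrive in distinct slots by equation 3.1, and neither waits. The padding train meets no register. This leaves only the positions $\tau_e$ of leaves and wires.

*Step 6: The intended encounters.* At position $q_a^2$, the register of leaf $a$ has delay 0 and arrives together with the first member of its train. If $S_a^->S_a^+$, the register is served at once. Otherwise it waits exactly one slot, since all further members arrive later. Its delay becomes $y_a$. Each member of the train waits at most one slot.

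Now consider a wire from $a$ to $b$. All wires into $a$, and the train of $a$ if $a$ is a leaf, have positions at most $q_a^2<q_aq_b$. By induction, register $a$ therefore has delay $y_a$. The train begins $\theta_a$ slots after the nominal slot of $a$. Since it has at least $P$ members, it extends beyond the arrival of $b$. Both registers have higher priority than the train, and $a$ arrives strictly before $b$.

- If $y_a<\theta_a$, register $a$ is served before the train begins. The members are served on arrival until $b$ arrives, and $b$ is served at once.
- If $y_a\ge\theta_a$, register $a$ arrives together with a member and takes its slot. From then on the train is served one slot late. When $b$ arrives, exactly one earlier member is still waiting, so $b$ waits one slot.

In both cases $a$ does not wait, and no member waits more than two slots. The delay of $b$ grows by exactly the value of node $a$. After both of its incoming wires, register $b$ has delay $y_b\le2$. This completes the induction and verifies conditions 2 and 3.

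*Step 7: The output.* Register $r$ is alone at position $q_r^2$. It is served in slot

$$T:=q_r^2L+r-q_r+2$$

exactly if $y_r=2$, that is, if $C(\underline z)=1$. Call it neuron 1 and apply theorem 1. This gives $N=O(P^5)$, $T=O(P^6)$, $\eta=P^{-25}$, and weights and biases of size $O(P^5)$.

For boolean inputs, add a new first layer consisting of the gates $z_i\ge\frac12$. Then every input has margin $\frac13$. ∎

**Proof of Corollary 1.** Theorem 2 gives one inclusion, because rounding each weight and bias to within $\eta/(m+1)$ amounts to admissible noise.

For the converse, let $A_i$ be the sum of $e^{t_j}$ over the spikes $j<k$ fired by neuron $i$, and let $A:=\sum_iA_i$. Without noise, the potentials between spikes $k-1$ and $k$ satisfy $e^tv_i(t)=v_i(0)+x_i(e^t-1)-\beta A_i-gA$. Hence

$$e^{t_k}=\min_{i:\,x_i>1}\frac{x_i-v_i(0)+\beta A_i+gA}{x_i-1}, \tag{3.3}$$

and a minimizing neuron fires. Each term is affine in $e^{t_1},\dots,e^{t_{k-1}}$. All coefficients have a common denominator $D$, and $D$ and the numerators have polynomial bit length. So $D^ke^{t_k}$ is an integer of polynomial bit length for $k\le T$. The first $T$ spikes can therefore be computed in polynomial time. ∎

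**Remark 2.** For fixed initial potentials below 1 and almost all constant currents, no two neurons ever reach the threshold together. Indeed, for a fixed firing history, a tie equates two of the rational functions of the currents in equation 3.3. These functions are distinct. This is clear if neither neuron has fired. Otherwise, set all currents equal to $x$. Then $e^{t_j}$ has a pole of order exactly $j$ at $x=1$, so the two sums $A_i$ have different pole orders. Ties can thus be removed by constant perturbations within our noise tolerance.

**Remark 3.** The simulation also works in discrete time, with one hard winner-take-all gate as the only nonlinearity. Let $\mathrm{WTA}_N(\underline u)$ be the indicator vector of one largest coordinate of $\underline u$, and consider

$$\underline u(1)=\underline x,\qquad \underline u(k+1)=\lambda\bigl(\underline u(k)-\mathrm{WTA}_N(\underline u(k))\bigr)+\underline x.$$

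The only feedback is a decaying penalty on past winners, like the inhibition of return in models of attention (Koch & Ullman, 1985). For $\lambda=e^{-\Delta}$ and $x_i=(1-\lambda)\xi_i$, this is the system in equation 2.2 with $t_k=k\Delta$. The proofs of theorems 1 and 2 apply, with these exact times in place of equation 2.3.

## 4 With Preset Potentials, a Single Module Simulates Any Recurrent Circuit

In theorem 2, a longer computation needs more neurons. We now show that a module of fixed size can compute indefinitely if its initial potentials can be set. A recurrent circuit with $m$ state bits is given by its update map $F\colon\{0,1\}^m\to\{0,1\}^m$.

**Theorem 3.** *Fix $0<g<1$, and let $F$ be computed by $s$ NOR gates of fan-in at most two. There are $N=O((s+m)^3)$, $T=O((s+m)^5)$, numbers $c_1,\dots,c_m\le T$, an amplitude $\eta=\Omega((s+m)^{-15})$, and positive constant currents of size $O(N)$ with the following property. For each $\underline y\in\{0,1\}^m$, there are initial potentials in $[0,1-g]$ for $\mathrm{IF}^g_N$ such that, for all $\ell\ge0$ and $a\le m$,*

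$$\text{bit $a$ of }F^\ell(\underline y)\text{ is }1\iff\text{spike number }\ell T+c_a\text{ is fired by neuron }a.$$

*This holds under all noise of amplitude $\eta$ and all errors of at most $\eta$ in the initial potentials. Only the initial potentials of neurons $1,\dots,m$ depend on $\underline y$.*

**Corollary 2.** *For every fixed rational $0<g<1$, the following problem is* PSPACE*-hard. Given rational currents, rational initial potentials, and a number $k$ in binary, decide whether neuron 1 fires the $k$th spike of the noise-free module, with ties broken by index.*

**Remark 4.** Taking $F$ to be a binary counter gives modules whose firing pattern has no period shorter than $2^{\Omega(N^{1/3})}$ spikes, on an open set of currents and initial potentials. So a limit cycle of a uniformly inhibitory network can be both robust and exponentially long.

**Proof of Theorem 3.** We construct a queue that executes a fixed program over and over.

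*Step 1: The program.* We use $r:=s+2m$ *memory registers* $a=1,\dots,r$ and one further register $b$, the *accumulator*. Each holds a bit, which we denote by the same letter. There are four kinds of instructions:

$$b:=1,\qquad b:=b\wedge\neg a,\qquad a:=1,\qquad a:=a\wedge b.$$

Five instructions write the NOR of two memory registers into a third. The program evaluates the circuit for $F$ on registers $1,\dots,m$. It writes the negated outputs into $m$ spare registers, and then writes the negations of these into registers $1,\dots,m$. This takes at most $5r$ instructions.

*Step 2: The schedule.* Choose a sufficiently large integer $P=O(r)$ with $P>5r$, and put

$$\Lambda:=P(P+1)^2,\qquad K:=P(P+1)+1,\qquad p:=12\Lambda.$$

For $j\ge0$, *block* $j$ consists of the slots $12j+1,\dots,12j+12$, which we call its *offsets* $0,\dots,11$. Block $K\tau$ is called *tick* $\tau$.

Memory register $a$ has period $12K(P+1)-2$ and will visit the ticks $\tau\equiv3a\pmod{P+1}$. The accumulator has period $12KP-2$ and will visit the ticks $\tau\equiv0\pmod P$. All registers have priority $\frac1{10}$. A register that is served at offset $\sigma\ge2$ arrives at offset $\sigma-2$ on its next visit.

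Bits are encoded by arrival offsets. The *standard offsets* for the values 0 and 1 are 3 and 9 for a memory register, and 0 and 6 for the accumulator.

Two memory registers never share a tick. Divide the ticks into *rounds* of $P(P+1)$ ticks each. By the Chinese remainder theorem, each memory register meets the accumulator once per round. After a meeting, both participants are alone on their next two visits. For the memory register these visits have $\tau\equiv1,2\pmod P$, and for the accumulator they have $\tau\equiv3a-1,3a-2\pmod{P+1}$.

*Step 3: Stations.* For offsets $\alpha<\omega\le\alpha+8$, a *barrier* $[\alpha,\omega]$ consists of units $j=0,\dots,\omega-\alpha-1$, where unit $j$ has period $12\Lambda-j$ and priority $(9-j)/10$. All of them arrive at offset $\alpha$. If no earlier arrival is still waiting, unit $j$ is served at offset $\alpha+j$. The barrier then reappears unchanged $\Lambda$ blocks later.

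The first register to arrive in $[\alpha,\omega]$ is served at offset $\omega$, and a second one at offset $\omega+1$. A *station* is a set of barriers with disjoint intervals in one block. In all stations below, each register is served before the next barrier arrives, so no barrier is ever disturbed.

We place one station in each residue class of blocks mod $\Lambda$. Since $K$ and $\Lambda$ are coprime, the ticks $0,\dots,\Lambda-1$ lie in distinct classes. We may therefore choose their stations independently, and the choice repeats every $\Lambda$ ticks, that is, every $P+1$ rounds. The *default station* is

$$[0,2],\ [3,5],\ [6,8],\ [9,11].$$

It preserves all four standard offsets.

*Step 4: The instructions.* We assign the instructions, in order, to distinct rounds among $1,\dots,P-1$. Each is attached to a meeting in its round that involves the registers it mentions. It uses the following stations at the meeting and at the next visits of the participants. All other ticks have the default station.

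| Instruction | Meeting | Next visits of $a$ | Next visits of $b$ |
|---|---|---|---|
| $b:=1$ | default | default | $[0,8]$ |
| $a:=1$ | default | $[3,11]$ | default |
| $b:=b\wedge\neg a$ | $[0,2],[3,6],[9,11]$ | $[4,5],[9,11]$ | first $[0,4],[5,8]$, then $[6,8]$ |
| $a:=a\wedge b$ | $[0,2],[3,5],[6,9]$ | first $[3,7],[8,11]$, then $[9,11]$ | $[0,2],[7,8]$ |

By step 2, these assignments do not conflict. The first two instructions serve their register at offset 8 or 11, respectively, which sets its bit to 1. For the other two, the offsets at which $(a,b)$ are served at the meeting are as follows.

| Bits $(a,b)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $b:=b\wedge\neg a$ | $(6,2)$ | $(6,7)$ | $(11,2)$ | $(11,6)$ |
| $a:=a\wedge b$ | $(5,2)$ | $(5,9)$ | $(9,2)$ | $(10,9)$ |

Consider $b:=b\wedge\neg a$. Register $a$ next arrives at offset 4 or 9, and its next station restores 3 or 9. The accumulator next arrives at offset 5 if $b\wedge\neg a=1$, and at 0 or 4 otherwise. Its two stations map $5\mapsto6\mapsto6$ and $\{0,4\}\mapsto2\mapsto0$.

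Consider $a:=a\wedge b$. The accumulator next arrives at offset 0 or 7, and its next station restores 0 or 6. Register $a$ next arrives at offset 8 if $a\wedge b=1$, and at 3 or 7 otherwise. Its two stations map $8\mapsto9\mapsto9$ and $\{3,7\}\mapsto5\mapsto3$.

So every register enters its next meeting with the correct bit at a standard offset. The last instruction is completed by the end of round $P$.

*Step 5: Start and readout.* Each barrier first arrives in its block among $0,\dots,\Lambda-1$. The accumulator first arrives at tick 0, and memory register $a$ at tick $3a$. Registers $1,\dots,m$ encode $\underline y$, and the others encode 0. This is a preset start.

Round 0 has only default stations. Hence, for $a\le m$, register $a$ is served at offset 11 of tick $\ell\Lambda+3a$ exactly if bit $a$ of $F^\ell(\underline y)$ is 1. This is slot $\ell T+c_a$, with $T:=12K\Lambda$ and $c_a:=36Ka+12$.

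There are $O(\Lambda)$ units, and all periods are $p+O(p^{2/3})$. No unit waits more than 8 slots, and simultaneous arrivals have priorities at least $\frac1{10}$ apart. The queue is therefore $p$-regular for all time, and theorem 1 completes the proof. ∎

**Proof of Corollary 2.** Given a circuit for $F$, a state $\underline y$, and $\ell$ in binary, it is PSPACE-hard to find the first bit of $F^\ell(\underline y)$. To see this, let $F$ perform one step of a Turing machine with polynomial space, and let the first bit record acceptance. The currents and initial potentials of theorem 3 can be computed to within $\eta$ in polynomial time. Take $k=\ell T+c_1$. ∎

## 5 Conclusions

The computational power of the spiking winner-take-all module changes abruptly at $g=1$. At or above this value, the module started at rest selects a maximum. At every positive value below it, the module computes all boolean functions with polynomial-size circuits at polynomial cost. This includes the inner product mod 2, for which a static $k$-winner-take-all gate needs exponential size. With preset potentials, the module also carries out arbitrary computations in polynomial space.

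This answers, at the level of polynomial efficiency, the question about unspecific inhibition that Maass (2000) answered at the level of representable functions. In theorem 2, the whole program resides in nonnegative input weights and biases. No neuron excites another, and all inhibitory synapses are equal and fixed.

These are theorems about an idealized model. Inhibition acts without delay, a large common drive is balanced by that inhibition, the tolerated noise shrinks with the size of the circuit, and our polynomials have high degree. We have also shown only that suitable weights exist, not that a plasticity rule finds them. It remains open whether the simulations can be achieved with a fixed transmission delay, and whether theorem 3 holds for a module that starts at rest.
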